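# AN ISOMORPHIC CHARACTERIZATION OF THE SEPARABLE SUPERREFLEXIVE SPACES IN WHICH COMMON ZEROS AND $J$-FIXED POINTS CAN BE APPROXIMATED, WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

#### Abstract

Let $E$ be a separable, uniformly convex and uniformly smooth real Banach space with normalized duality map $J$. We ask whether some deterministic algorithm, using values and resolvents, can approximate a point that is both a zero of a continuous monotone map and a $J$-fixed point of a continuous generalized $J$-nonexpansive map, whenever such a point exists. A strongly convergent algorithm is constructed when $J$ is weakly sequentially continuous near every nonzero point. Conversely, if even a weakly convergent algorithm exists, then $J$ has this property near every point of a dense set. It follows that a separable superreflexive space has an equivalent uniformly convex and uniformly smooth norm admitting such an algorithm if and only if it embeds isomorphically into an $l_2$-sum of finite-dimensional spaces. In particular, $l_p$, $L_p[0,1]$ and $W_p^m(\Omega)$ have no such norm for $p\neq2$. For the generalized mixed equilibrium problem with a continuous bifunction on $E^*$, accessed through its values, a convergent algorithm exists if and only if $E$ is a Hilbert space.

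**Key Words and Phrases:** Generalized mixed equilibrium problem, $J$-fixed point, monotone map, weakly continuous duality map, $l_2$-sum, renorming.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 47H09, 46B03, 46B20.

## 1. Introduction

Let $E$ be a separable, uniformly convex and uniformly smooth real Banach space, let $J:E\to E^*$ be its normalized duality map, and put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Suppose that $C\subset E$ and $JC$ are closed and convex. Given $f:JC\times JC\to\mathbb R$, $\varphi:JC\to\mathbb R$ and a monotone map $A:C\to E^*$, the generalized mixed equilibrium problem of Chidume, Nnakwe and Otubo [5] asks for $v\in C$ with

$$
f(Jv,Jy)+\varphi(Jy)-\varphi(Jv)+\langle y-v,Av\rangle\ge0\quad\forall y\in C. \tag{1.1}
$$

We write $GMEP(f,A,\varphi)$ for its solution set. For $C=E$, $f=0$ and $\varphi=0$, it is the equation $Av=0$.

The notion of a $J$-fixed point brings fixed point methods to this equation (see Chidume and Idu [4]). For $T:C\to E^*$, put $F_J(T)=\{p:Tp=Jp\}$. The map $T$ is *generalized $J$-nonexpansive* if $F_J(T)\ne\emptyset$ and $\phi(J^{-1}Tx,p)\le\phi(x,p)$ for $x\in C$ and $p\in F_J(T)$. The basic problem that combines the two notions is to find a point of

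$$
\operatorname{Sol}(A,T)=\{v\in E:\ Av=0,\ Tv=Jv\}. \tag{1.2}
$$

Two kinds of convexity meet here: $A^{-1}(0)$ is convex in $E$, whereas $JF_J(T)$ is convex in $E^*$. Hybrid methods converge strongly when all constraints are of the first kind (Kamimura and Takahashi [14], Matsushita and Takahashi [17], Takahashi and Zembayashi [22]) or all are of the second kind (Klin-eam et al. [15]). The recent theorem of Uba [23] assumes that the common solution set is convex. Strong convergence with both kinds present, and with no further condition on the space, is asserted in [5, Theorem 3.6] and in Nwokoro et al. [19, Theorem 3.2]. However, neither the resolvent nor the limiting retraction in those statements need exist (Section 4). This leaves the question of which spaces admit any convergent method.

The answer involves weak sequential continuity of $J$, a familiar sufficient condition in weak convergence theorems (see Kamimura et al. [13]). It implies property $(m_2)$, so by Kalton and Werner [12] it forces $E$ to embed into an $l_2$-sum of finite-dimensional spaces. Subspaces of such sums are recognized by the following theorem. A *normalized weakly null tree* is a family of unit vectors, indexed by the nonempty finite increasing sequences of integers, in which the immediate successors of each node, including the empty one, form a weakly null sequence.

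**Theorem 1.1.** (Odell and Schlumprecht [20, Theorem 4.1]) *Let $X$ be a separable reflexive Banach space. Suppose that, for some constant $M$, every normalized weakly null tree in $X$ has a branch $M$-equivalent to the unit vector basis of $l_2$. Then $X$ is isomorphic to a subspace of an $l_2$-sum of finite-dimensional spaces.*

In this paper we prove that, among separable superreflexive spaces and up to renorming, these subspaces are exactly the spaces in which a deterministic algorithm solves (1.2) for all continuous data (Theorem 3.11). The main step is that the existence of an algorithm, of whatever form, forces $J$ to be weakly sequentially continuous near a dense set of points (Theorem 3.9). We also prove that the full problem (1.1), with continuous data and the bifunction accessed through its values, admits an algorithm only in Hilbert spaces (Theorem 3.12).

## 2. Preliminaries

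Throughout, $E$ is a separable, uniformly convex and uniformly smooth real Banach space. The following facts can be found in Alber [1] and Cioranescu [6]. The map $J$ is a bijection, it is the gradient of $\frac12\|\cdot\|^2$, and $J(tx)=tJx$ for real $t$. Both $J$ and $J^{-1}$ are uniformly continuous on bounded sets. If $A:E\to E^*$ is continuous and monotone and $r>0$, then $J+rA$ is a bijection. The function $\phi(\cdot,y)$ is convex, and

$$
\phi(x,y)\ge(\|x\|-\|y\|)^2,\qquad \phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle .
$$

We write $d(x,D)$ for the distance from $x$ to $D$. A bifunction $F$ on a convex set is called *admissible* if it is continuous, $F(x,x)=0$, $F(x,y)+F(y,x)\le0$, and each $F(x,\cdot)$ is convex. Such a bifunction satisfies conditions $(A_1)$–$(A_4)$ of [5].

**Lemma 2.1.** (Kamimura and Takahashi [14]) *For each bounded $B\subset E$ and $\tau>0$ there is $\delta>0$ such that $\phi(x,y)\ge\delta$ and $\langle x-y,Jx-Jy\rangle\ge\delta$ whenever $x,y\in B$ and $\|x-y\|\ge\tau$.*

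**Lemma 2.2.** (Ibaraki and Takahashi [10], Kohsaka and Takahashi [16]) *A nonempty closed set $D\subset E$ is the range of a sunny generalized nonexpansive retraction $R$ of $E$ if and only if $JD$ is closed and convex. In this case*

$$
\phi(x,Rx)+\phi(Rx,p)\le\phi(x,p)\qquad(x\in E,\ p\in D).
$$

This inequality gives $\langle Rx-Ry,JRx-JRy\rangle\le\langle x-y,JRx-JRy\rangle$. Hence $R$ is continuous, by Lemma 2.1.

**Lemma 2.3.** (Minty's lemma; see Blum and Oettli [3]) *Let $F$ be admissible on a convex set $C$ and let $v\in C$. Then $F(v,y)\ge0$ for all $y\in C$ if and only if $F(y,v)\le0$ for all $y\in C$.*

**Lemma 2.4.** (Enflo [9], Asplund [2]; Day [7]) *Every superreflexive space has an equivalent norm that is uniformly convex and uniformly smooth. An $l_2$-sum of spaces with a common modulus of uniform convexity is uniformly convex.*

**Lemma 2.5.** (Ekeland [8]) *Let $\Phi$ be continuous and bounded below on a complete metric space, let $y$ be a point and let $\varepsilon>0$. There is a point $w$ with $\Phi(w)\le\Phi(y)$ that minimizes $\Phi+\varepsilon d(\cdot,w)$.*

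**Remark 1.** Let $g:E\to[0,\infty)$ be continuous and convex, with $g^{-1}(0)\neq\emptyset$. Let $P_gx$ be the unique minimizer of $g+\frac12\|x-\cdot\|^2$ and put $A_gx=J(x-P_gx)\in\partial g(P_gx)$. The minimum value is a convex function of $x$, touched from above at $x$ by $g(P_gx)+\frac12\|\cdot-P_gx\|^2$. It is therefore Fréchet differentiable with gradient $A_g$. Thus $A_g$ is continuous and monotone, and $A_g^{-1}(0)=g^{-1}(0)$.

**Remark 2.** Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. "Almost all $j$" refers to $\mathcal U$. Let $\mathcal N$ be the set of weakly null sequences $u=(u_j)$ whose terms have a common positive norm, denoted by $|u|$. Put

$$
N_u(x)=\lim_{\mathcal U}\|x+u_j\|,\qquad J_ux=\text{weak-}\lim_{\mathcal U}J(x+u_j).
$$

Uniform continuity of $J$ on bounded sets shows that $J_u$ is continuous, that it is the gradient of $\frac12N_u^2$, and that $J_u\to J$ uniformly on bounded sets as $|u|\to0$. Also $J_{tu}(tx)=tJ_ux$ for $t>0$, and $J_u$ inherits the second inequality of Lemma 2.1.

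## 3. Main Results

**Definition 3.1.** An *instance* is a pair of continuous maps $A,T:E\to E^*$, with $A$ monotone, $T$ generalized $J$-nonexpansive and $\operatorname{Sol}(A,T)\ne\emptyset$. At step $n$, an *algorithm* selects $z_n\in E$ and $r_n>0$, receives the answer

$$
Az_n,\qquad (J+r_nA)^{-1}Jz_n,\qquad Tz_n,
$$

and outputs $x_n\in E$. Selections and outputs are arbitrary functions of the answers received so far. The algorithm *solves* (1.2) *strongly* (*weakly*) if, for every instance, $\{x_n\}$ converges strongly (weakly) to some point of $\operatorname{Sol}(A,T)$.

The rules may use complete knowledge of $E$, and need not be continuous or computable. Methods with finitely many evaluations per step are included, by repeating outputs.

**Definition 3.2.** Let $G(E)$ be the set of $x\in E$ such that the restriction of $J$ to some closed ball about $x$, of positive radius, is weakly sequentially continuous.

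The set $G(E)$ is open. If $x\notin G(E)$, then for every $\varepsilon>0$,

$$
J_uy\ne Jy\quad\text{for some } y\in E,\ u\in\mathcal N\text{ with }\|y-x\|<\varepsilon,\ |u|<\varepsilon. \tag{3.1}
$$

Indeed, any small ball about $x$ contains a sequence $y_j\rightharpoonup y$ with $Jy_j\rightharpoonup y^*\ne Jy$ and $0<\|y_j-y\|\to\tau$. Continuity of $J$ gives $\tau>0$, and we take $u_j=\tau(y_j-y)/\|y_j-y\|$.

The first lemma builds an instance while the algorithm runs, following the resisting oracle idea of Nemirovsky and Yudin [18]. Put $D_0=E$ and $D_0^*=E^*$. In a *play* against an algorithm, after $z_n,r_n$ have been selected, we choose nonempty closed convex sets

$$
D_n\subset D_{n-1},\qquad D_n^*\subset D_{n-1}^*,\qquad\text{with } z_n\notin D_n,\quad Jz_n\notin D_n^*.
$$

**Lemma 3.3.** *There is a rule for the $n$-th answer, depending only on the first $n$ moves, with the following property. In every infinite play with $D=\bigcap D_n\ne\emptyset$ and $D^*=\bigcap D_n^*\ne\emptyset$, the answers are those of a continuous monotone $A$ and a continuous generalized $J$-nonexpansive $T$ with $A^{-1}(0)=D$ and $JF_J(T)=D^*$.*

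*Proof.* We choose $\varepsilon_n\in(0,1]$ inductively and put $g_n=\max_{k\le n}\varepsilon_kd(\cdot,D_k)^2$. The first two parts of the answer are $A_{g_n}z_n$ and $z_n'=(J+r_nA_{g_n})^{-1}Jz_n$. Since $z_n\notin D_n=A_{g_n}^{-1}(0)$, also $z_n'\notin D_n$. Since $\partial g_n=\{0\}$ on $D_n$, the points $P_{g_n}z_n$ and $P_{g_n}z_n'$ lie outside $D_n$, so $g_n$ is positive there. Mark these two points. At each step, take $\varepsilon_n$ so small that $g_n=g_{n-1}$ at all previously marked points.

The function $g=\sup g_n\le d(\cdot,D)^2$ is continuous and convex, with zero set $D$. It dominates $g_n$ and agrees with it at the points marked at step $n$. Hence $P_g=P_{g_n}$ at $z_n$ and $z_n'$. Thus $A=A_g$ reproduces the answers.

Next, let $R_k$ be the retraction onto $J^{-1}D_k^*$ from Lemma 2.2, and put

$$
\omega_k(x)=2^{-k}\min\{1,\|x-z_1\|,\dots,\|x-z_{k-1}\|\},\qquad Sx=x+\sum_{k\geq1}\omega_k(x)(R_kx-x).
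$$

Let $T=JS$. Only the terms with $k\le n$ contribute to $Tz_n$, which defines the third part of the answer. By Lemma 2.2, the series converges uniformly on bounded sets, so $T$ is continuous. For $p\in J^{-1}D^*$ we have $Sp=p$ and, by convexity,

$$
\phi(Sx,p)\le\phi(x,p)-\sum_k\omega_k(x)\phi(x,R_kx).
$$

If $Jx\notin D^*$, some term of the last sum is positive: use the first $k$ with $z_k=x$ if there is one, and otherwise any $k$ with $Jx\notin D_k^*$. Hence $Sx\ne x$, and $T$ has the required properties. ∎

Fix $\lambda\in\{1,2\}$ and give $E\times E$ the maximum norm. For $\xi=(\xi_0,\xi_1)$, $u\in\mathcal N$ and $i\in\{0,1\}$, define a segment and a triangle by

$$
K(\xi)=[\xi_0,\xi_1],\qquad K^*_{u,i}(\xi)=\operatorname{co}\{J_u\xi_0,\ J_{\lambda u}\xi_1,\ J\xi_i\}.
$$

**Definition 3.4.** A nonempty set $\mathcal P$ of pairs of distinct points of $E$, open in its closure, is an *obstruction* if the following hold for some $\lambda\in\{1,2\}$.

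(P1) For each $\bar\xi\in\mathcal P$ there is $\varepsilon>0$ such that $\lim_{\mathcal U}d\big((\xi_0+u_j,\xi_1+\lambda u_j),\mathcal P\big)=0$ whenever $\xi\in\mathcal P$, $\|\xi-\bar\xi\|<\varepsilon$ and $|u|<\varepsilon$.

(P2) For each nonempty relatively open $O\subset\mathcal P$, each $\varepsilon>0$ and each $i\in\{0,1\}$, there are $\xi\in O$ and $u\in\mathcal N$ with $|u|<\varepsilon$ such that

$$
w\in K(\xi),\quad Jw\in K^*_{u,i}(\xi)\quad\Longrightarrow\quad\|w-\xi_i\|<\varepsilon. \tag{3.2}
$$

Condition (3.2) drives an algorithm to one end of the segment. The first two vertices of the triangle prevent finitely many answers from excluding solutions near either end.

**Lemma 3.5.** *If $E$ has an obstruction, then no algorithm solves (1.2) weakly.*

*Proof.* Suppose that some algorithm does. We answer by Lemma 3.3, always taking $D_n$ and $D_n^*$ to be finite intersections of closed half-spaces. Their interiors are then weakly open. Call $\xi\in\mathcal P$ *alive* after $n$ moves if $\xi_0,\xi_1\in\operatorname{int}D_n$ and $J\xi_0,J\xi_1\in\operatorname{int}D_n^*$. This is an open condition. Open subsets of $\mathcal P$ are understood in the relative topology.

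Choose open half-spaces $H_0,H_1\subset E$ with disjoint closures, a number $\rho>0$ and a nonempty open $O_0\subset\mathcal P$, such that the ball of radius $\rho$ about $\xi_i$ lies in $H_i$ for $\xi\in O_0$ and $i=0,1$.

**Claim.** Let $O\subset O_0$ be a nonempty open set of pairs alive after $n$ moves, and let $i\in\{0,1\}$. The play can be continued to a length $m>n$ so that $x_m\in H_i$ and some pair in $O$ is still alive.

*Step 1. Choice of $u$.* Fix $\bar\xi\in O$. Take $\varepsilon<\rho$ so small that (P1) holds, that $O$ contains every pair of $\mathcal P$ within $4\varepsilon$ of $\bar\xi$, and that $K^*_{u,i}(\xi)\subset\operatorname{int}D_n^*$ whenever $\|\xi-\bar\xi\|<\varepsilon$ and $|u|<\varepsilon$. By (P2), there is $u$ with $|u|<\varepsilon$ for which

$$
V_n=\{\xi\in\mathcal P:\ \|\xi-\bar\xi\|<\varepsilon\text{ and (3.2) holds}\}
$$

is nonempty. This set is open, because the vertices depend continuously on $\xi$ and the coefficients of convex combinations range over compact sets. Write $K^*=K^*_{u,i}$.

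*Step 2. For any $z\in E$, the pairs $\zeta$ with $z\notin K(\zeta)$ and $Jz\notin K^*(\zeta)$ are dense in $V_n$.* Let $\xi\in V_n$ and let $v\in\mathcal N$ have small norm. By (P1), there are $\zeta^j\in\mathcal P$ with

$$
\lim_{\mathcal U}\|\zeta^j-(\xi_0+v_j,\xi_1+\lambda v_j)\|=0 .
$$

If $z\in K(\zeta^j)$ for almost all $j$, then $z=w_j+s_jv_j+o(1)$ with $w_j\in K(\xi)$ and $s_j\in[1,2]$. Then $(v_j)$ converges in norm along $\mathcal U$, which is impossible. Moreover, Lemma 2.1 and Remark 2 give

$$
\lim_{\mathcal U}\langle v_j,J_u(\xi_0+v_j)\rangle=\lim_{\mathcal U}\langle v_j,J_u(\xi_0+v_j)-J_u\xi_0\rangle>0,
$$

and likewise for the other two vertices of $K^*(\zeta^j)$. Since $\langle v_j,Jz\rangle\to0$, we get $Jz\notin K^*(\zeta^j)$ for almost all $j$.

*Step 3. An auxiliary infinite play.* For $k\ge n$ we maintain a nonempty open $V_k\subset V_n$ such that

$$
K(\xi)\subset\operatorname{int}D_k,\qquad K^*(\xi)\subset\operatorname{int}D_k^*\qquad(\xi\in V_k). \tag{3.3}
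$$

Let $\{a_l\}$ be dense in the unit sphere of $E^*$. Given $z_{k+1}$, choose $\zeta\in V_k$ by Step 2. Obtain $D_{k+1}$ by intersecting $D_k$ with a closed half-space that excludes $z_{k+1}$ and contains $K(\zeta)$ in its interior, and with the half-spaces

$$
\Big\{x:\ \langle x,a_l\rangle\le\max_{w\in K(\zeta)}\langle w,a_l\rangle+2^{-k}\Big\},\qquad l\le k.
$$

Define $D_{k+1}^*$ in the same way from $Jz_{k+1}$ and $K^*(\zeta)$. Let $V_{k+1}$ be a neighbourhood of $\zeta$ that satisfies (3.3), has diameter less than $2^{-k}$, and whose closure in $E\times E$ lies in $V_k$.

The sets $V_k$ shrink to a pair $\xi$ that belongs to all of them. By construction, $\bigcap D_k=K(\xi)$ and $\bigcap D_k^*=K^*(\xi)$. Lemma 3.3 gives an instance having $\xi_i$ as a solution. By (3.2), all its solutions lie in $H_i$. Hence $x_m\in H_i$ for some $m>n$. Keep the first $m$ moves and discard the rest.

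*Step 4. A pair survives.* By (P1), choose $\xi^j\in\mathcal P$ with $\lim_{\mathcal U}\|\xi^j-(\xi_0+u_j,\xi_1+\lambda u_j)\|=0$. Almost all $\xi^j$ lie in $O$. Along $\mathcal U$, their components converge weakly to $\xi_0,\xi_1$, and the images of these under $J$ converge weakly to $J_u\xi_0,J_{\lambda u}\xi_1$. By (3.3) and weak openness, almost all $\xi^j$ are alive after $m$ moves. This proves the Claim.

Now apply the Claim repeatedly, with $i=0,1,0,1,\dots$. After each application, replace $O$ by an open set of alive pairs whose closure lies in $O$, with diameters tending to zero. These sets have a common pair, which is alive at all times. The resulting infinite play therefore comes from an instance. Its outputs visit both $H_0$ and $H_1$ infinitely often, so they do not converge weakly. This is a contradiction. ∎

**Lemma 3.6.** *If $G(E)$ is not dense in $E$, then $E$ has an obstruction.*

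*Proof.* Let $U$ be an open ball disjoint from $G(E)$, with $0\notin\overline U$.

**Case 1.** *For every $\varepsilon>0$, the points $y$ such that $J_uy\notin\mathbb RJy$ for some $u$ with $|u|<\varepsilon$ are dense in $U$.*

Take $\lambda=2$ and $\mathcal P=\{(y,2y):y\in U\}$. Condition (P1) is clear. If $J_uy\notin\mathbb RJy$ and $\xi=(y,2y)$, then $K^*_{u,i}(\xi)=\operatorname{co}\{J_uy,2J_uy,J\xi_i\}$ meets $\mathbb RJy$ only at $J\xi_i$. Since $JK(\xi)\subset\mathbb RJy$, (P2) follows.

**Case 2.** *There are an open ball $V\subset U$ and $\varepsilon_0>0$ such that $J_uy\in\mathbb RJy$ whenever $y\in V$ and $|u|<\varepsilon_0$.*

*Step 1. The asymptotic form of the norm.* Let $\Lambda=\bigcup_{t>0}tV$, an open convex cone. By homogeneity, there is $\theta_0\in(0,1)$ such that $J_uy\in\mathbb RJy$ for $y\in\Lambda$ and $|u|<\theta_0\|y\|$. Two unit vectors of $\Lambda$ are joined by a normalized segment $\gamma$ in $\Lambda$. This path is $C^1$ and $\langle\gamma',J\gamma\rangle=0$, so $\langle\gamma',J_u\gamma\rangle=0$. Hence $N_u$ is constant on the unit vectors of $\Lambda$ when $|u|<\theta_0$.

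Consequently, for each $v\in\mathcal N$ with $|v|=1$, there is a $C^1$ function $\psi_v$ on $[0,\theta_0)$, with $\psi_v(0)=\frac12$, such that

$$
\tfrac12N_{\tau v}(w)^2=\|w\|^2\psi_v(\tau/\|w\|)\qquad(w\in\Lambda,\ 0<\tau<\theta_0\|w\|). \tag{3.4}
$$

Put $c_v(\theta)=\psi_v'(\theta)/\theta$. Differentiating (3.4) in $\tau$ gives

$$
\lim_{\mathcal U}\langle v_j,J(w+\tau v_j)\rangle=\tau\,c_v(\tau/\|w\|). \tag{3.5}
$$

The function $c_v$ is continuous, and it is positive by Lemma 2.1. Differentiating (3.4) in $w$ gives, for $u=\theta v$ with $0<\theta<\theta_0$,

$$
J_{\|w\|u}\,w=\mu(u)Jw,\qquad \mu(u)=2\psi_v(\theta)-\theta\psi_v'(\theta)=1+2\int_0^\theta t\big(c_v(t)-c_v(\theta)\big)\,dt. \tag{3.6}
$$

Take $\lambda=1$ and $\mathcal P=\{(y,p)\in\Lambda\times\Lambda:\ \|y\|=\|p\|,\ y\ne p\}$. For $(y,p)\in\mathcal P$ and small $|u|$, (3.4) gives $\lim_{\mathcal U}\|y+u_j\|/\|p+u_j\|=1$. Multiplying $p+u_j$ by this ratio proves (P1).

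*Step 2. Choice of a sign.* Fix $v\in\mathcal N$ with $|v|=1$ and write $c=c_v$. We show that some $\sigma\in\{1,-1\}$ has both of the following properties.

(a) There are $u\in\mathcal N$ of arbitrarily small norm with $\sigma(1-\mu(u))>0$.

(b) For all $\kappa>1$ and $\eta>0$ there are arbitrarily small $\theta>0$ such that $\sigma\big(c(t)/c(\theta)-1\big)\ge-\eta$ for every $t\in[\theta,\kappa\theta]$.

Property (b) holds for $\sigma=1$ if $L=\liminf_{t\to0}c(t)<\infty$. Indeed, if $L>0$, take $\theta\to0$ with $c(\theta)\to L$. If $L=0$, take minimum points of $c$ on $[s,\theta_0/2]$, which tend to $0$ with $s$. Symmetrically, (b) holds for $\sigma=-1$ if $\limsup_{t\to0}c(t)>0$.

By (3.1), property (a) holds for at least one sign. This settles the matter unless $c(t)\to0$ or $c(t)\to\infty$ as $t\to0$. If $c(t)\to0$, then (3.6) gives $\mu(\theta v)<1$ at a maximum point $\theta$ of $c$ on $(0,s]$, so $\sigma=1$ works. If $c(t)\to\infty$, then $\mu(\theta v)>1$ at a minimum point on $(0,s]$, so $\sigma=-1$ works.

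*Step 3. Proof of (P2).* Let $(y,p)\in O$. By homogeneity we may assume $\|y\|=\|p\|=1$. By (a), fix $\bar u$ with $|\bar u|<\min\{\varepsilon/2,\theta_0\}$ such that $\mu=\mu(\bar u)$ satisfies $\sigma(1-\mu)>0$. Let $1/\kappa$ be the least norm on $[y,p]$. For a number $\eta>0$ specified below, take a small $\theta$ as in (b), and put

$$
s_j=\|y+\theta v_j\|\le2,\qquad \xi^j=\Big(y+\theta v_j,\ s_j\frac{p+\theta v_j}{\|p+\theta v_j\|}\Big).
$$

Almost all $\xi^j$ lie in $O$. We claim that (3.2) holds for $\xi^j$ and $u=s_j\bar u$, for almost all $j$.

Otherwise, by (3.6), for almost all $j$ there are $w_j\in K(\xi^j)$ and convex coefficients $\alpha_j,\beta_j,\gamma_j$ with

$$
\|w_j-\xi_i^j\|\ge\varepsilon,\qquad Jw_j=\mu\alpha_jJ\xi_0^j+\mu\beta_jJ\xi_1^j+\gamma_jJ\xi_i^j. \tag{3.7}
$$

Along $\mathcal U$ we have $\gamma_j\to\gamma$ and $w_j=w+\theta v_j+o(1)$, for some $\gamma\in[0,1]$ and $w\in[y,p]$. Pairing (3.7) with $v_j$ and using (3.5), we obtain

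$$
c(\theta/\|w\|)=\big(\mu(1-\gamma)+\gamma\big)c(\theta).
$$

Since $\theta/\|w\|\in[\theta,\kappa\theta]$, property (b) yields $(1-\gamma)|1-\mu|\le\eta$. Therefore

$$
\lim_{\mathcal U}\|Jw_j-J\xi_i^j\|\le\frac{2(|\mu|+1)\,\eta}{|1-\mu|}.
$$

The map $J^{-1}$ is uniformly continuous on the ball of radius $2$. So this contradicts (3.7) when $\eta$ is small enough in terms of $\varepsilon$ and $\mu$. ∎

The next two lemmas relate $G(E)$ to the linear structure of $E$.

**Lemma 3.7.** *If $G(E)\ne\emptyset$, then $E$ is isomorphic to a subspace of an $l_2$-sum of finite-dimensional spaces.*

*Proof.* We may assume $\dim E=\infty$. After scaling, $J$ is weakly sequentially continuous on the closed ball of radius $4$ about some $x_0$. For $|u|<2$, the function $N_u(y)^2-\|y\|^2$ has zero gradient on $\|y-x_0\|<2$. Denote its constant value by $Q(u)$. Evaluating at $sx_0$ gives $Q(su)=s^2Q(u)$ for $s$ near $1$. Thus, for $|v|=1$, the function $Q(\tau v)/\tau^2$ is locally constant, and hence constant, on $(0,2)$.

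Put $\Psi(h)=\phi(x_0+h,x_0)$. By Lemma 2.1, there are $0<a<b$ with $a\le\Psi(h)\le b$ for $\frac14\le\|h\|\le1$. In particular, $Q(\pm v)=\lim_{\mathcal U}\Psi(\pm v_j)\in[a,b]$. It follows that

$$
a\tau^2\le\lim_{\mathcal U}\Psi(h+\tau v_j)-\Psi(h)\le b\tau^2\qquad(\|h\|\le1,\ |\tau|\le1),
$$

and the limit is uniform on compact sets of pairs $(h,\tau)$.

Given a normalized weakly null tree, we can therefore choose a branch $(e_k)$ inductively so that it is basic with constant at most $2$, and

$$
a\tau^2-2^{-k-1}a\le\Psi(h+\tau e_k)-\Psi(h)\le b\tau^2+2^{-k-1}a
$$

for $|\tau|\le1$ and $h$ in the unit ball of $\operatorname{span}\{e_1,\dots,e_{k-1}\}$. Let $h=\sum\tau_ke_k$ be a finite sum of norm $\frac14$. Its partial sums have norm at most $\frac12$, and $|\tau_k|\le1$. Summing the inequalities and using $a\le\Psi(h)\le b$ gives

$$
\frac a{2b}\le\sum\tau_k^2\le\frac ba+\frac12 .
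$$

So the branch is equivalent to the unit vector basis of $l_2$, with a constant independent of the tree. Theorem 1.1 applies. ∎

The proof of the next lemma is a variant of the blocking technique of Johnson and Zippin [11].

**Lemma 3.8.** *Let $X$ be a superreflexive subspace of an $l_2$-sum of finite-dimensional spaces. Then $X$ has an equivalent uniformly convex and uniformly smooth norm whose normalized duality map is weakly sequentially continuous.*

*Proof.* We first work in the norm of the sum. Let $P_k$ be the projection onto the first $k$ summands, $P_0=0$, and let $Y_k=X\cap\ker P_k$. We choose integers $0=k_0<k_1<\cdots$ and finite-dimensional subspaces $\{0\}=X_0\subset X_1\subset\cdots$ of $X$ such that, for $n\ge1$:

(i) for each $x$ in the unit ball $B_X$ there are $g_n\in X_n$ and an integer $t_n\in[k_{n-1},k_n]$ with $\|g_n-P_{t_n}x\|<2^{-n}$ and $d(x-g_n,Y_{k_{n-1}})<2^{-n}$;

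(ii) $\|h-P_{k_n}h\|\le2^{-n-2}\|P_{k_n}h\|$ for all $h\in X_n$.

Given $k_{n-1}$, choose for each $g\in B_X$ some $t\ge k_{n-1}$ with $\|g-P_tg\|<2^{-n}$. The points $x$ satisfying the inequalities in (i) for this $g$ and $t$ form a weak neighbourhood of $g$. Finitely many such neighbourhoods cover $B_X$. Adjoin their points $g$ to $X_{n-1}$ to obtain $X_n$, and then take $k_n$ large.

The subspace $M_n=X_{n-1}+Y_{k_n}$ has finite codimension in $X$. Let $\|x\|=1$, and put $g_0=0$, $t_0=0$. Writing $x=g_{n-1}+(g_{n+1}-g_{n-1})+(x-g_{n+1})$, we get from (i)

$$
d(x,M_n)\le\|(P_{t_{n+1}}-P_{t_{n-1}})x\|+3\cdot2^{-n}.
$$

Conversely, let $x=h+y+w$ with $h\in X_{n-1}$ and $y\in Y_{k_n}$. Then $\|P_{k_{n-1}}h\|\le1+\|w\|$, so (ii) gives $\|(P_{k_n}-P_{k_{n-1}})x\|\le2\|w\|+2^{-n-1}$. These two estimates imply

$$
\tfrac14\le\Big(\sum_n d(x,M_n)^2\Big)^{1/2}\le\sqrt2+\sqrt3 .
$$

Hence $X$ embeds isomorphically into $W=(\sum X/M_n)_{l_2}$. This remains true when the quotient norms are computed from an equivalent uniformly convex and uniformly smooth norm on $X$. The quotients then have a common modulus of convexity, as do their duals. By Lemma 2.4, $W$ is uniformly convex and uniformly smooth.

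The duality map of $W$ acts coordinatewise on finite-dimensional summands, so it is weakly sequentially continuous. The duality map of a subspace is obtained by restricting these functionals, and has the same property. ∎

We can now prove the main theorems.

**Theorem 3.9.** *Let $E$ be a separable, uniformly convex and uniformly smooth real Banach space. If some algorithm solves (1.2) weakly, then $G(E)$ is a dense open subset of $E$, and $E$ is isomorphic to a subspace of an $l_2$-sum of finite-dimensional spaces.*

*Proof.* Combine Lemmas 3.5, 3.6 and 3.7. ∎

For the converse, we keep the shrinking sets of Takahashi, Takeuchi and Kubota [21]. These sets need not be convex here, so we replace the projection by a selection rule modelled on the leftmost branch argument for binary trees.

Suppose $E\setminus\{0\}\subset G(E)$. Let $B_1,B_2,\dots$ list $\{0\}$ together with all closed balls, of rational radius and with centre in a fixed countable dense set, on which $J$ is weakly sequentially continuous. Every point lies in sets $B_k$ of arbitrarily small diameter. For $D\ne\emptyset$, put $S_0(D)=D$. If $S_{k-1}(D)$ meets $B_k$, we say that $D$ *accepts* $k$ and put $S_k(D)=S_{k-1}(D)\cap B_k$. Otherwise, put $S_k(D)=S_{k-1}(D)$.

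As in [5], $\{T_n\}$ satisfies the *NST-condition* with a family $\Gamma$ if $\bigcap_nF_J(T_n)=F_J(\Gamma):=\bigcap_{T\in\Gamma}F_J(T)$ and, for bounded $\{x_n\}$, $\|Jx_n-T_nx_n\|\to0$ implies $\|Jx_n-Tx_n\|\to0$ for all $T\in\Gamma$.

**Theorem 3.10.** *Let $E$ be as in Theorem 3.9, with $E\setminus\{0\}\subset G(E)$. Let $C\subset E$ be closed and convex, let $\{q_n\}$ be dense in $C$, and let $A:C\to E^*$ be continuous and monotone. Let $T_n:C\to E^*$ be generalized $J$-nonexpansive maps satisfying the NST-condition with a family $\Gamma$ of maps with closed graphs. Assume that $\Sigma=GMEP(0,A,0)\cap F_J(\Gamma)\ne\emptyset$. Then every sequence generated by*

$$
\left\{\begin{array}{l}
x_1\in C,\quad C_1=C,\quad y_n=J^{-1}T_nx_n,\\
C_{n+1}=\{v\in C_n:\ \langle v-q_n,Aq_n\rangle\le0,\ \ \phi(y_n,v)\le\phi(x_n,v)\},\\
x_{n+1}\in S_n(C_{n+1})
\end{array}\right. \tag{3.8}
$$

*converges strongly to a point of $\Sigma$. In particular, some algorithm solves (1.2) strongly.*

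*Proof.* *Step 1. The sequence is well defined.* By monotonicity of $A$ and the definition of $T_n$, the set $C_\infty=\bigcap C_n$ contains $\Sigma$. The constraints in (3.8) are affine in $v$ and in $Jv$, respectively. Hence each $C_n\cap B_k$ is weakly compact.

*Step 2. For each $k$ and all large $n$, the sets $C_n$ and $C_\infty$ accept the same indices up to $k$.* Assume this for $k-1$. Let $W$ be the intersection of the accepted sets among $B_1,\dots,B_{k-1}$, with $W=E$ if there are none. If $C_\infty\cap W\cap B_k\ne\emptyset$, the same holds for every $C_n$. Otherwise, the decreasing weakly compact sets $C_n\cap W\cap B_k$ are eventually empty.

*Step 3. The sequence converges.* The sets $S_k(C_\infty)$ are nonempty and decreasing, and they are weakly compact from some index on. Let $\bar x$ belong to all of them. If $\bar x\in B_k$, then $C_\infty$ accepts $k$, so $x_n\in B_k$ for large $n$ by Step 2. Such sets $B_k$ have arbitrarily small diameter, so $x_n\to\bar x$.

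*Step 4. $\bar x\in\Sigma$.* Since $\bar x\in C_\infty$, density of $\{q_n\}$ and Lemma 2.3 give $\bar x\in GMEP(0,A,0)$. Also $\phi(y_n,\bar x)\le\phi(x_n,\bar x)\to0$, so $y_n\to\bar x$ and $\|Jx_n-T_nx_n\|\to0$. For $T\in\Gamma$, the NST-condition gives $Tx_n\to J\bar x$. Hence $T\bar x=J\bar x$.

The last assertion is the case $C=E$, $T_n=T$, $\Gamma=\{T\}$. ∎

**Theorem 3.11.** *For a separable superreflexive real Banach space $X$, the following are equivalent.*

*(a) For some equivalent uniformly convex and uniformly smooth norm on $X$, an algorithm solves (1.2) strongly.*

*(b) For some such norm, an algorithm solves (1.2) weakly.*

*(c) $X$ is isomorphic to a subspace of an $l_2$-sum of finite-dimensional spaces.*

*Proof.* Clearly (a) implies (b). Theorem 3.9 shows that (b) implies (c). Lemma 3.8 and Theorem 3.10 show that (c) implies (a). ∎

Finally, we restore the bifunction. Let $C=E$, let $f$ be admissible on $E^*$, and let $\varphi$ be continuous and convex on $E^*$. Let $A$ be continuous and monotone, and let $T$ be continuous and generalized $J$-nonexpansive. Besides the answer in Definition 3.1, the algorithm now receives the entire functions $f(Jz_n,\cdot)$ and $\varphi$ at step $n$.

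**Theorem 3.12.** *Let $E$ be as in Theorem 3.9. There is an algorithm that converges strongly to a point of $GMEP(f,A,\varphi)\cap F_J(T)$, for all such data for which this set is nonempty, if and only if $E$ is a Hilbert space. The same is true for weak convergence.*

*Proof.* In a Hilbert space, the left side $F(v,y)$ of (1.1) is admissible. In (3.8), replace the first constraint by the closed convex constraint $F(q_n,v)\le0$. The proof of Theorem 3.10 applies without change.

Now suppose that $E$ is not a Hilbert space. Then $J$ is not linear, since otherwise the parallelogram law would hold. Choose $a\in E^*$ such that $k(y^*)=\langle J^{-1}y^*,a\rangle$ is not additive.

*Step 1. We find a continuous sublinear $\psi$ and $w^*\ne0$ such that $\psi+k$ vanishes at $w^*$, is nonnegative near $w^*$, and takes a negative value.*

Since $k$ is odd and homogeneous, it lies above one of its chords somewhere. Passing to a subsegment, we obtain linearly independent $y_0^*,y_1^*$ and a continuous linear $\ell_0$ such that $k+\ell_0$ vanishes at $y_0^*,y_1^*$ and is positive between them. Choose $e,b\in E$ with $\langle e,y_i^*\rangle=1$ and $\langle b,y_i^*\rangle=i$ for $i=0,1$. Put $\ell=\ell_0-s\langle b,\cdot\rangle$, with $s>0$ so small that $k+\ell$ is positive at the midpoint. Then $k+\ell$ vanishes at $y_0^*$, is at least $-s/2$ on the first half of the segment, and equals $-s$ at $y_1^*$.

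Let $Z$ be the closed convex cone generated by the segment, and put

$$
\Phi=k+\ell+M\,d(\cdot,Z),\qquad H=\{y^*:\ \langle e,y^*\rangle=1,\ \langle b,y^*\rangle\le\tfrac12\}.
$$

On $H$, the distance to $Z$ is at least a fixed multiple of the distance to the segment, and $k+\ell$ has linear growth. So, for large $M$, the function $\Phi$ is coercive on $H$, exceeds $-3s/4$ on $H$, and is positive at the points of $H$ with $\langle b,y^*\rangle=\frac12$.

By Lemma 2.5, some $w^*\in H$ with $\Phi(w^*)\le\Phi(y_0^*)=0$ minimizes $\Phi+\varepsilon\|\cdot-w^*\|$ on $H$. Thus $\langle b,w^*\rangle<\frac12$. By coercivity, we may take $\varepsilon$ so small that $\varepsilon\|y_1^*-w^*\|<s/4$. Put

$$
\rho(y^*)=\|y^*-\langle e,y^*\rangle w^*\|,\qquad \psi=\ell+M\,d(\cdot,Z)+\varepsilon\rho-\Phi(w^*)\langle e,\cdot\rangle .
$$

Then $\psi+k$ vanishes at $w^*$, is nonnegative on $H$, and is negative at $y_1^*$. By homogeneity, there is $\delta>0$ such that $\psi+k\ge0$ wherever $\rho\le2\delta\langle e,\cdot\rangle$.

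*Step 2. Reduction to a scalar equation.* The sublinear function $h=\max\{0,\rho-\delta\langle e,\cdot\rangle\}$ vanishes near the segment $I=[w^*,2w^*]$. It dominates a fixed multiple of the norm where $\rho>2\delta\langle e,\cdot\rangle$. Hence there is a least $L$ with $\psi+k+Lh\ge0$ on $E^*$, and $L>0$.

Fix a continuous $\beta:E^*\to[0,1]$ with $\beta=1$ on $I$ and $\beta h=0$. Let $\pi(x^*)$ be the point of $[1,2]$ nearest to $\langle e,x^*\rangle$. For a continuous $\theta:[1,2]\to[0,1]$, define

$$
f_\theta(x^*,y^*)=(\psi+Lh)(y^*)-(\psi+Lh)(x^*)-L\,\beta(x^*)\,\theta(\pi(x^*))\,h(y^*).
$$

This bifunction is admissible. Take $\varphi=0$, $A\equiv a$ and $T=JR$, where $R$ is the retraction onto $J^{-1}I$. A point $tJ^{-1}w^*$ of $F_J(T)$, $1\le t\le2$, solves (1.1) exactly when

$$
\psi+k+L(1-\theta(t))h\ge0\quad\text{on }E^*,
$$

that is, when $\theta(t)=0$. Each answer depends on just one value of $\theta$. Applying the functional $w^*/\|w^*\|^2$ to the outputs of a weakly convergent algorithm would therefore give a method that converges, from point values, to a zero of every such $\theta$ that has one.

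*Step 3. No such method exists.* Start from $\theta=1$ and the intervals $I_0=[1,\frac43]$, $I_1=[\frac53,2]$. Answer each query by the current function, and then lower the function on one side $i$. The $m$-th lowering on side $i$ subtracts $2^{-m}b_{i,m}$. Here $b_{i,m}$ is continuous with values in $[0,1]$, vanishes at all points queried so far, and equals $1$ on a nondegenerate closed interval. Its support lies in the corresponding interval of $b_{i,m-1}$, or in $I_i$ if $m=1$.

Every infinite sequence of lowerings converges uniformly to a function consistent with all answers. Its zeros lie in $I_0\cup I_1$, and it has a zero in $I_i$ exactly when side $i$ is lowered infinitely often. So if we keep lowering only side $i$, some later output comes within $\frac19$ of $I_i$. At that moment we change sides, and we repeat this forever. The limit function has zeros, but the outputs do not converge. ∎

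## 4. An example

Let $E=C=l_4$, so that $Jx=\|x\|^{-2}(x_1^3,x_2^3,\dots)$ for $x\neq0$. Take $f=0$, $\varphi=0$ and $Ax=(x_1-1)e_1$. Let $R$ be the retraction of Lemma 2.2 onto $\{x:(Jx)_1=\frac12\}$, and let $T_n=T=JR$ and $\Gamma=\{T\}$. These data satisfy the hypotheses of [5, Theorem 3.6]. Nevertheless:

(a) there is no sunny generalized nonexpansive retraction onto $\operatorname{Sol}(A,T)$;

(b) the resolvent of [5, Lemma 3.3] is defined only at the zeros of $A$.

*Proof.* (a) We have $\operatorname{Sol}(A,T)=\{x:x_1=1,\ \|x\|^2=2\}$. Its image under $J$ has more than one point and lies on a sphere of a strictly convex space. It is therefore not convex, and Lemma 2.2 applies.

(b) A value $u$ of that resolvent at $x$ must satisfy

$$
r\langle z-u,Au\rangle+\langle u-x,Jz-Ju\rangle\ge0\qquad\forall z\in E.
$$

The function $z\mapsto r\langle z,Au\rangle+\langle u-x,Jz\rangle$ is thus odd, homogeneous and bounded below, so it vanishes. We have $Je_i=e_i$ and $J(e_i\pm e_j)=(e_i\pm e_j)/\sqrt2$ for $i\ne j$. Testing at these points gives $u=x$ and $Ax=0$. ∎

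## 5. Application to classical spaces

**Corollary 5.1.** *Let $1<p<\infty$, $p\ne2$, and let $\Omega\subset\mathbb R^N$ be nonempty and open. Let $E$ be $l_p$, $L_p[0,1]$ or $W_p^m(\Omega)$, with any equivalent uniformly convex and uniformly smooth norm. Then no algorithm solves (1.2), even weakly.*

*Proof.* Each of these spaces contains a copy of $l_p$, spanned by disjointly supported elements, and $l_p$ contains no copy of $l_2$. Every infinite-dimensional closed subspace of an $l_2$-sum of finite-dimensional spaces contains a copy of $l_2$. Apply Theorem 3.9. ∎

**Remark 3.** Renorming cannot be omitted from Theorem 3.11. The space $E=\mathbb R\oplus_4l_2$ is isomorphic to $l_2$. The first coordinate of $J(s,y)$ is $s^3/\|(s,y)\|^2$, which is not weakly sequentially continuous on any ball. Thus $G(E)=\emptyset$, and no algorithm solves (1.2) in $E$. On the other hand, Theorem 3.10 applies in $(\sum_n l_4^n)_{l_2}$, which is not isomorphic to a Hilbert space.

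**Remark 4.** The results compare with earlier work as follows.

1. The theorems in [14], [15], [17] and [22] treat one kind of convexity at a time. Theorem 3.10 treats both kinds, with no convexity assumption on the solution set or its image under $J$, under local weak continuity of $J$.

2. Section 4 shows that the Banach space assertions of [5, Theorem 3.6] and [19, Theorem 3.2] fail as stated. By Corollary 5.1, no other algorithm in the sense of Definition 3.1 can replace those schemes in $l_p$, $L_p$ or $W_p^m$, $p\ne2$. The Hilbert space case is not affected by these results.

3. Weak continuity of $J$ is a hypothesis in [13]. Theorem 3.9 derives a local form of it from the existence of a convergent method.

**Remark 5.** For a fixed norm, a gap remains between the sufficient condition $E\setminus\{0\}\subset G(E)$ and the necessary condition that $G(E)$ be dense. Theorem 3.11 shows that it disappears up to renorming. The negative results concern deterministic algorithms. The scheme (3.8) requires deciding whether certain nonconvex sets are empty, and no claim is made about its efficiency.
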